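\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A criterion for stochastic domination between beta ensembles with arbitrary weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baslingker proved that if $\beta_1<\beta_2$ and $m\beta_1=n\beta_2$, then the largest eigenvalue of the $m$-point Hermite $\beta_1$-ensemble stochastically dominates that of the $n$-point $\beta_2$-ensemble with the same Gaussian weight. We determine when this comparison holds for every weight. For $n\geq2$, it does so if and only if $\beta_1\leq 2$, the ratio $\beta_2/\beta_1$ is an integer, and $(m-1)\beta_1\geq(n-1)\beta_2$. Under these three conditions we prove a stronger statement: for any reference measure on the line or in the plane, the $\beta_2$-ensemble can be realized as a subset of the $\beta_1$-ensemble. This covers the three pairs formed from $\beta=1,2,4$. For $\beta_1\leq2$ and integer ratio, we deduce a simultaneous ordering of all the eigenvalues in the Hermite and Laguerre cases, and an inclusion between rescaled Airy$_\beta$ processes.
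\end{abstract}

\keywords{Stochastic domination, Random matrices, Coulomb gases}
\subjclass[2020]{60B20, 60E15, 60G55}
\maketitle

\section{Introduction and main results}

A $\beta$-ensemble is a system of particles with logarithmic repulsion of strength $\beta>0$ in an external field. For $\beta=1,2,4$ these systems describe the spectra of random matrices with orthogonal, unitary and symplectic symmetry. This article compares ensembles with different values of $\beta$ in the same field.

Let $\mu$ be a $\sigma$-finite Borel measure on $\CC$. We write $\X_{n,\beta}(\mu)$ for the random set $\{x_1,\dots,x_n\}$, where $(x_1,\dots,x_n)$ has law proportional to
\begin{align}\label{eq:ensemble}
\prod_{i<j}|x_i-x_j|^{\beta}\ \prod_{i=1}^n\mu(dx_i).
\end{align}
The ensemble is \emph{defined} if \eqref{eq:ensemble} has finite positive mass. For a finite set $\X\subset\R$, let $\lambda_j(\X)$ be its $j$-th largest point. The symbol $\succeq$ denotes stochastic domination.

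The Hermite $\beta$-ensemble corresponds to the weight $e^{-\beta x^2/4}$ on $\R$. The Laguerre $\beta$-ensemble with parameters $(n,\kappa)$, where $\kappa>n-1$, corresponds to the weight $x^{\frac\beta2(\kappa-n+1)-1}e^{-\beta x/2}$ on $(0,\infty)$. Denote their $j$-th largest points by $\lambda_j^{(n,H,\beta)}$ and $\lambda_j^{(n,\kappa,L,\beta)}$, and put
\begin{align*}
H^{(j)}_{n,\beta}&:=n^{2/3}\left(\frac{\lambda_j^{(n,H,\beta)}}{\sqrt n}-2\right),\\
L^{(j)}_{n,\kappa,\beta}&:=(\kappa n)^{1/6}\left(\sqrt\kappa+\sqrt n\right)^{2/3}\left(\frac{\lambda_j^{(n,\kappa,L,\beta)}}{(\sqrt\kappa+\sqrt n)^2}-1\right).
\end{align*}
By a theorem of Ram\'irez, Rider and Vir\'ag \cite{RRV}, the sequence $(H^{(j)}_{n,\beta})_{j}$ converges in finite-dimensional distributions, as $n\to\infty$, to a decreasing sequence $(TW_\beta^{(j)})_{j\geq1}$ which tends to $-\infty$. The set $\mathcal A_\beta:=\{TW_\beta^{(j)}:j\geq1\}$ is the Airy$_\beta$ process.

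\subsection{Stochastic domination for arbitrary weights:}
Baslingker \cite[Theorem 1]{B23} proved that if $\beta_2>\beta_1$ and $m\beta_1=n\beta_2$, then
\begin{align}\label{eq:Bas}
\beta_1^{2/3}H^{(1)}_{m,\beta_1}\ \succeq\ \beta_2^{2/3}H^{(1)}_{n,\beta_2},\qquad
\beta_1^{2/3}L^{(1)}_{m,m\kappa/n,\beta_1}\ \succeq\ \beta_2^{2/3}L^{(1)}_{n,\kappa,\beta_2}.
\end{align}
After a change of scale, the first relation reads
\begin{align}\label{eq:top}
\lambda_1\big(\X_{m,\beta_1}(\mu)\big)\ \succeq\ \lambda_1\big(\X_{n,\beta_2}(\mu)\big)
\end{align}
with $\mu=e^{-x^2/4}dx$ on both sides. The proof in \cite{B23} uses the independent entries of the tridiagonal models of \cite{DE} and the positivity of the top eigenvector, so it is tied to special weights and to the largest eigenvalue.

Our main result identifies the parameters for which \eqref{eq:top} holds for every weight. It also shows that for these parameters one entire spectrum can be placed inside the other.

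\begin{theorem}\label{thm:main}
Let $\beta_2>\beta_1>0$, $m\geq1$ and $n\geq2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\beta_1\leq2$, the ratio $\beta_2/\beta_1$ is an integer, and $(m-1)\beta_1\geq(n-1)\beta_2$.
\item[(ii)] For every $\mu$ on $\CC$ for which both ensembles are defined, they can be coupled so that
\begin{align*}
\X_{n,\beta_2}(\mu)\ \subset\ \X_{m,\beta_1}(\mu)\quad\text{almost surely.}
\end{align*}
\item[(iii)] The relation \eqref{eq:top} holds for $\mu=e^{-V(x)}dx$, for every real analytic $V:\R\to\R$ satisfying $\liminf_{|x|\to\infty}V(x)/x^2>0$.
\end{enumerate}
\end{theorem}

The last condition in (i) is automatic when $m\beta_1=n\beta_2$. For the three classical values of $\beta$, Theorem \ref{thm:main} gives couplings
\begin{align}\label{eq:classical}
\X_{n,4}(\mu)\subset\X_{2n-1,2}(\mu),\qquad \X_{n,2}(\mu)\subset\X_{2n-1,1}(\mu),\qquad \X_{n,4}(\mu)\subset\X_{4n-3,1}(\mu).
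\end{align}
For example, one can delete $n-1$ eigenvalues of a GOE matrix of size $2n-1$, by a random rule depending on the spectrum, and be left with the spectrum of a GUE matrix of size $n$ with the same weight. No regularity of $\mu$ is needed. Thus (ii) applies to Jacobi and circular ensembles, to non-convex potentials, to discrete weights such as the Meixner weight, and to planar Coulomb gases.

On the line, an inclusion orders the $j$-th largest points for all $j$ at once. This gives the following strengthening of \eqref{eq:Bas}.

\begin{corollary}\label{cor:HL}
Let $0<\beta_1\leq2$ and let $\beta_2/\beta_1=m/n$ be an integer $r\geq2$.
\begin{enumerate}
\item[(a)] The Hermite ensembles can be coupled so that
\[
\big\{\beta_2^{2/3}H^{(j)}_{n,\beta_2}:j\leq n\big\}\ \subset\ \big\{\beta_1^{2/3}H^{(j)}_{m,\beta_1}:j\leq m\big\}.
\]
In this coupling $\beta_1^{2/3}H^{(j)}_{m,\beta_1}\geq\beta_2^{2/3}H^{(j)}_{n,\beta_2}$ for all $j\leq n$.
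\item[(b)] If $r\kappa>m-1$, the Laguerre ensembles can be coupled so that
\[
\beta_1^{2/3}L^{(j)}_{m,r\kappa,\beta_1}\ \geq\ \beta_2^{2/3}L^{(j)}_{n,\kappa,\beta_2}\quad\text{for all }j\leq n.
\]
\end{enumerate}
\end{corollary}

The inclusion persists in the edge limit.

\begin{corollary}\label{cor:Airy}
If $0<\beta\leq2$ and $r\geq2$ is an integer, there is a coupling with $r^{2/3}\mathcal A_{r\beta}\subset\mathcal A_\beta$ almost surely.
\end{corollary}

\begin{remark}
When $\beta_1>2$ or $\beta_2/\beta_1$ is not an integer, our results do not contain \eqref{eq:Bas}. For those parameters and $n\geq2$, Theorem \ref{thm:main} shows that \eqref{eq:top} fails for some real analytic potential. Our counterexamples have several wells, and we do not know whether \eqref{eq:top} holds for all convex potentials when $m\beta_1=n\beta_2$.
\end{remark}

\subsection{Motivation and known results:}
Pedreira \cite{P22} used the stochastic Airy operator to show that $\beta^sTW_\beta^{(j)}$ is stochastically decreasing in $\beta$ for $s\in[1/3,2/3]$. For the pairs it covers, Corollary \ref{cor:Airy} turns the case $s=2/3$ into an inclusion.

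At finite size, the question whether \eqref{eq:Bas} extends to the $j$-th eigenvalue was raised in \cite[Remark 1]{B23}. Baslingker later extended \eqref{eq:Bas} to the sum of the top $j$ eigenvalues \cite[Proposition 1.7]{B26}, and conjectured there the statement for individual eigenvalues. Corollary \ref{cor:HL} proves it, jointly in $j$, when $\beta_1\leq2$ and the ratio is an integer.

The motivating examples in \cite{B23} are two comparisons that come from exponential last passage percolation:
\[
\tfrac12\lambda_1^{(2n-1,2n,L,1)}\succeq\lambda_1^{(n,n,L,2)},\qquad \tfrac12\lambda_1^{(2n,2n,L,2)}\succeq\lambda_1^{(n,n-\frac12,L,4)}.
\]
Both are instances of \eqref{eq:top} for the weight $e^{-x/2}$ on $(0,\infty)$. By Theorem \ref{thm:main}, both come from inclusions of spectra, and both remain true for any other weight.

Two earlier sources of inclusion couplings are close to ours. At $\beta=2$, Lyons \cite{Ly} showed that nested subspaces give nested determinantal processes; see \cite{T20} for applications to matrix ensembles. For different values of $\beta$ there are the decimation identities of Forrester and Rains \cite{FR} and of Forrester \cite{F09}, in which every $r$-th point of a $(2/r)$-ensemble forms a $2r$-ensemble. These identities require special weights, which differ on the two sides. They correspond to the exponent $s=1/3$, see \cite[Theorem 1.9]{B26}.

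\subsection{Comparison of partition functions:}
We derive the coupling from a deterministic inequality. For a finite set $A\subset\CC$, let $\Delta(A):=\prod_{\{a,b\}\subset A}|a-b|$. We identify a finitely supported measure $\mu$ with the function $a\mapsto\mu(\{a\})$, and define
\begin{align*}
Z_{k,\beta}(\mu):=\sum_{|A|=k}\Delta(A)^\beta\prod_{a\in A}\mu(a),\qquad h_{k,\beta}(\mu):=\frac{Z_{k+1,\beta}(\mu)}{Z_{k,\beta}(\mu)}.
\end{align*}
Here $Z_{0,\beta}=1$, and we set $h_{k,\beta}(\mu)=0$ if $\mu$ has at most $k$ atoms. The function $h_{k,\beta}$ is homogeneous of degree one in $\mu$.

\begin{theorem}\label{thm:ratio}
Let $0<\beta\leq2$, and let $r\geq2$ and $j,l\geq0$ be integers. For every finitely supported measure $\mu$ on $\CC$,
\[
h_{rl+j,\beta}(\mu)\ \leq\ h_{l,r\beta}\big(|x|^{j\beta}\mu\big).
\]
\end{theorem}

When $r\beta\geq2$, which suffices for \eqref{eq:classical}, we compare both sides with an extremal problem for polynomials. When $r\beta<2$ we use the following auxiliary fact.

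\begin{proposition}\label{prop:concave}
Let $0<\beta\leq2$ and $k\geq0$. For finitely supported measures $\mu,\nu$ on $\CC$,
\[
h_{k,\beta}(\mu+\nu)\ \geq\ h_{k,\beta}(\mu)+h_{k,\beta}(\nu).
\]
\end{proposition}

The limit $\beta\to0$ of Proposition \ref{prop:concave} is the Marcus--Lopes inequality for elementary symmetric functions \cite{ML}. Section \ref{sec:main} deduces Theorem \ref{thm:main} and its corollaries from Theorem \ref{thm:ratio}. Theorem \ref{thm:ratio} is proved in Section \ref{sec:ratio}, and Proposition \ref{prop:concave} in Section \ref{sec:concave}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We start with two identities, valid for all $\beta>0$ and finitely supported $\mu$. For $s\in\CC$ and $M\geq0$,
\begin{align}\label{eq:atom}
Z_{k+1,\beta}(\mu+M\delta_s)=Z_{k+1,\beta}(\mu)+M\,Z_{k,\beta}\big(|x-s|^\beta\mu\big).
\end{align}
In particular, if $\mu$ has more than $k$ atoms different from $s$, then
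\begin{align}\label{eq:heavy}
\lim_{M\to\infty}h_{k+1,\beta}(\mu+M\delta_s)=h_{k,\beta}\big(|x-s|^\beta\mu\big).
\end{align}

For the second identity, suppose that $\mu$ has more than $k$ atoms and fix one of them, $t$. For $c\geq0$ put
\[
\mu^{[c]}:=\sum_{a\neq t}|a-t|^c\mu(a)\,\delta_{1/(a-t)}.
\]
If $t\notin A$ and $A'$ is the image of $A$ under $a\mapsto1/(a-t)$, then $\Delta(A)=\Delta(A')\prod_{a\in A}|a-t|^{|A|-1}$. So in the sum $Z_{k+1,\beta}(\mu)$, the sets avoiding $t$ contribute $Z_{k+1,\beta}(\mu^{[k\beta]})$, and the sets containing $t$ contribute $\mu(t)Z_{k,\beta}(\mu^{[k\beta]})$. Therefore
\begin{align}\label{eq:onepoint}
\P\big(t\in\X_{k+1,\beta}(\mu)\big)=\frac{\mu(t)}{\mu(t)+h_{k,\beta}(\mu^{[k\beta]})}.
\end{align}

The next lemma passes from one-point probabilities to a coupling. Its proof is the induction of Feder and Mihail \cite{FM}; related uses of that argument appear in \cite{Ly,BBL}. If $P$ is a probability measure on the subsets of a finite set $E$ and $z\in(0,\infty)^E$, let $P_z$ be the probability measure with $P_z(A)\propto P(A)\prod_{e\in A}z_e$.

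\begin{lemma}\label{lem:FM}
Let $P,Q$ be probability measures on the subsets of a finite set $E$, with $Q$ supported on sets of one size. Suppose that $P_z(e\in A)\geq Q_z(e\in A)$ for all $e\in E$ and $z\in(0,\infty)^E$. Then there is a coupling of $X\sim P$ and $Y\sim Q$ with $Y\subset X$.
\end{lemma}

\begin{proof}
By Strassen's theorem \cite{St}, it suffices to show that $P(\mathcal U)\geq Q(\mathcal U)$ for every increasing family $\mathcal U$ of subsets. We use induction on $|E|$. Write $p_e=P(e\in A)$ and $q_e=Q(e\in A)$.

If $Q$ is a point mass at $B$, then $p_e=1$ for all $e\in B$, and the claim follows. Otherwise $E_0=\{e:0<q_e<1\}$ is nonempty. Since $|A\cap E_0|$ is constant under $Q$,
\[
\sum_{e\in E_0}\operatorname{Cov}_Q(\mathbf 1_{\mathcal U},\mathbf 1_{e\in A})=0.
\]
Hence there is $e\in E_0$ for which $u_1:=Q(\mathcal U\mid e\in A)$ is at least $u_0:=Q(\mathcal U\mid e\notin A)$.

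We have $p_e\geq q_e>0$. Letting $z_e\to\infty$ shows that $P$ and $Q$, conditioned on $e\in A$, satisfy the hypothesis on $E\setminus\{e\}$. If $p_e<1$, letting $z_e\to0$ shows the same for the measures conditioned on $e\notin A$. By induction,
\[
P(\mathcal U)\ \geq\ p_eu_1+(1-p_e)u_0\ \geq\ q_eu_1+(1-q_e)u_0=Q(\mathcal U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It is clear that (ii) implies (iii).

\smallskip
\emph{(i) implies (ii).} Suppose first that $\mu$ is finitely supported, and let $t$ be an atom. Put $r=\beta_2/\beta_1$, $l=n-1$ and $j=m-1-rl\geq0$. Then $|x|^{j\beta_1}\mu^{[(m-1)\beta_1]}=\mu^{[(n-1)\beta_2]}$, so Theorem \ref{thm:ratio} gives
\[
h_{m-1,\beta_1}\big(\mu^{[(m-1)\beta_1]}\big)\leq h_{n-1,\beta_2}\big(\mu^{[(n-1)\beta_2]}\big).
\]
By \eqref{eq:onepoint}, $\P(t\in\X_{m,\beta_1}(\mu))\geq\P(t\in\X_{n,\beta_2}(\mu))$. The same holds with $z\mu$ in place of $\mu$, for every positive function $z$. Lemma \ref{lem:FM} now gives the coupling.

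For general $\mu$, write $\mu=\psi\nu$, where $\nu$ is a probability measure and $0<\psi<\infty$. Let $\xi_1,\xi_2,\dots$ be independent with law $\nu$, and let $\mu_N=N^{-1}\sum_{i\leq N}\psi(\xi_i)\delta_{\xi_i}$. For $(k,\beta)\in\{(m,\beta_1),(n,\beta_2)\}$ and bounded continuous $f$, consider
\[
\int f(x)\prod_{i<i'}|x_i-x_{i'}|^\beta\,d\mu_N^{\otimes k}(x).
\]
Terms with a repeated sample index vanish. So, up to a factor tending to one, this is a $U$-statistic with an integrable kernel. By the strong law for $U$-statistics \cite{Ho}, it converges almost surely to the same integral against $\mu^{\otimes k}$.

Apply this to $f=1$ and to a countable dense family of compactly supported continuous functions. We obtain a sequence of finitely supported measures whose two ensembles, labelled as in \eqref{eq:ensemble}, converge in law to those of $\mu$. The couplings already constructed form a tight sequence of laws on $\CC^m\times\CC^n$. They are supported on the closed set of pairs $(x,y)$ with $\{y_1,\dots,y_n\}\subset\{x_1,\dots,x_m\}$. Any subsequential limit is the required coupling. Note that this implication also holds for $n=1$.

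\smallskip
\emph{(iii) implies (i).} For $m,n\geq1$, let $D(m,n)$ be the statement that \eqref{eq:top} holds for every finitely supported $\mu$ on $\R$ with at least $\max(m,n)$ atoms. The convolution of such a $\mu$ with a centred Gaussian of variance $\varepsilon$ has a density $e^{-V}$ with $V$ as in (iii). By dominated convergence, its ensembles converge in law to those of $\mu$ as $\varepsilon\to0$. Hence (iii) implies $D(m,n)$.

Add to $\mu$ an atom of mass $R^{-c}$ at $R$ or at $-R$, and let $R\to\infty$. The effect on the $k$-point $\beta$-ensemble can be read from \eqref{eq:atom}. If $(k-1)\beta>c$ and $\mu$ has at least $k-1$ atoms, the new atom is occupied with probability tending to one, and the other points converge in law to $\X_{k-1,\beta}(\mu)$. If $(k-1)\beta<c$ and $\mu$ has at least $k$ atoms, the ensemble converges in law to $\X_{k,\beta}(\mu)$. It follows that $D(m,n)$ has three consequences.
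\begin{enumerate}
\item[(a)] $(m-1)\beta_1\geq(n-1)\beta_2$. Otherwise an atom at $R$, with $c$ strictly between these two numbers, would violate \eqref{eq:top}.
\item[(b)] If the inequality in (a) is strict, then $D(m-1,n)$ holds. Use an atom at $-R$, with $c$ strictly between the two numbers.
\item[(c)] If $n\geq2$, then $m\geq2$ by (a), and $D(m-1,n-1)$ holds. Use an atom at $-R$, with $c=0$.
\end{enumerate}
Apply (c) until $n=2$, and then (b) until equality holds in (a). We find that $r=\beta_2/\beta_1$ is an integer and that $D(r+1,2)$ holds. As $\beta_2>\beta_1$, we have $r\geq2$.

It remains to show that $\beta:=\beta_1$ is at most $2$. Let $\nu$ be a finitely supported measure on $(-\infty,0)$ with at least $r+1$ atoms. Then $\nu=\mu^{[r\beta]}$ for a measure $\mu$ whose largest atom is $t=0$. From $D(r+1,2)$ and \eqref{eq:onepoint} we get
\begin{align}\label{eq:necessary}
h_{r,\beta}(\nu)\leq h_{1,r\beta}(\nu).
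\end{align}
Both sides are translation invariant, so the support of $\nu$ may lie anywhere in $\R$. For distinct nonzero reals $a_1,\dots,a_r$, take
\[
\ell_k=\prod_{k'\neq k}\frac{|a_k|}{|a_k-a_{k'}|},\qquad \nu=M\delta_0+\sum_{k=1}^r\ell_k^{\beta/2}|a_k|^{-r\beta}\delta_{a_k}.
\]
Let $M\to\infty$ and use \eqref{eq:heavy}. The right side of \eqref{eq:necessary} tends to $\sum_k\ell_k^{\beta/2}$. The left side tends to
\[
h_{r-1,\beta}\Big(\sum_k\ell_k^{\beta/2}|a_k|^{-(r-1)\beta}\delta_{a_k}\Big)
=\Big(\sum_k\frac{|a_k|^{(r-1)\beta}}{\ell_k^{\beta/2}\prod_{k'\neq k}|a_k-a_{k'}|^\beta}\Big)^{-1}
=\Big(\sum_k\ell_k^{\beta/2}\Big)^{-1}.
\]
Hence $\sum_k\ell_k^{\beta/2}\geq1$. Choose $a_1=1$, $a_2=-1$ and $a_k=k\varepsilon$ for $k\geq3$. As $\varepsilon\to0$ we have $\ell_1,\ell_2\to1/2$, while $\ell_k=O(\varepsilon^2)$ for $k\geq3$. Thus $2^{1-\beta/2}\geq1$, that is, $\beta\leq2$.
\end{proof}

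\begin{proof}[Proof of Corollary \ref{cor:HL}]
The points $\sqrt\beta\,\lambda_j^{(n,H,\beta)}$ form the ensemble $\X_{n,\beta}(e^{-x^2/4}dx)$, and
\[
\beta^{2/3}H^{(j)}_{n,\beta}=(n\beta)^{1/6}\big(\sqrt\beta\,\lambda_j^{(n,H,\beta)}-2\sqrt{n\beta}\big).
\]
This affine map depends only on $n\beta$, so (a) follows from the implication (i)$\Rightarrow$(ii).

Similarly, $\beta^{2/3}L^{(j)}_{n,\kappa,\beta}$ is the image of $\beta\lambda_j^{(n,\kappa,L,\beta)}$ under an increasing affine map that depends only on $n\beta$ and $\kappa\beta$. Put $m_0=r(n-1)+1$. After multiplication by their respective values of $\beta$, the Laguerre ensembles with parameters $(m_0,r\kappa,\beta_1)$ and $(n,\kappa,\beta_2)$ have the same weight
\[
x^{\frac{\beta_2}{2}(\kappa-n+1)-1}e^{-x/2}.
\]
So the second can be realized as a subset of the first.

To pass from $m_0$ to $m$, it suffices to show the following for $\kappa'>k$: the top $k$ points of the $(k+1,\kappa',\beta)$ ensemble dominate, in the coordinatewise order, the ordered $(k,\kappa',\beta)$ ensemble. Let $f$ be the density of the latter. Each factor $(x_i-x_j)_+^\beta$ is totally positive of order two, so $f(x\vee x')f(x\wedge x')\geq f(x)f(x')$. Under such a density, increasing functions are positively correlated (the FKG inequality, see \cite{KR}). Given that the smallest point of the $(k+1,\kappa',\beta)$ ensemble is $y$, its other points have density proportional to
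\[
f(x)\prod_{i=1}^k(x_i-y)_+^\beta\,x_i^{-\beta/2}.
\]
The product is nondecreasing in each $x_i$, so this conditional law dominates $f$. Averaging over $y$ and applying Strassen's theorem proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Airy}]
Take the coupling of Corollary \ref{cor:HL}(a) for each $n$. By tightness and Skorokhod's theorem, we may assume that along a subsequence, almost surely,
\[
H^{(i)}_{rn,\beta}\to TW_\beta^{(i)}\quad\text{and}\quad H^{(j)}_{n,r\beta}\to TW_{r\beta}^{(j)}\qquad\text{for all }i,j.
\]
Fix $j$. We have $r^{2/3}H^{(j)}_{n,r\beta}=H^{(i_n)}_{rn,\beta}$ for some random index $i_n$. The left side converges and $TW^{(i)}_\beta\to-\infty$, so the indices $i_n$ are bounded. Some value $i$ therefore occurs infinitely often, and $r^{2/3}TW^{(j)}_{r\beta}=TW^{(i)}_\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:ratio}}\label{sec:ratio}

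For finitely supported $\mu$ and $p>0$, define
\[
e_{k,p}(\mu):=\inf\Big\{\int|P|^p\,d\mu\ :\ P\in\CC[x]\text{ is monic of degree }k\Big\}.
\]
The identity $h_{k,2}=e_{k,2}$ is classical in the theory of orthogonal polynomials. On each side of $p=2$, one of the two inequalities survives.

\begin{lemma}\label{lem:extremal}
We have $h_{k,p}(\mu)\leq e_{k,p}(\mu)$ for $0<p\leq2$, and $h_{k,p}(\mu)\geq e_{k,p}(\mu)$ for $p\geq2$.
\end{lemma}

\begin{proof}
Let $E$ be the support of $\mu$. Both quantities vanish if $|E|\leq k$, so assume $|E|>k$. For $\omega$ in an exterior power of $\CC^E$, let $\|\omega\|_p^p$ be the sum of the $p$-th powers of the moduli of its coordinates in the standard basis. We claim that
\begin{align}\label{eq:wedge}
\|f\wedge\omega\|_p\leq\|f\|_p\|\omega\|_p\qquad(f\in\CC^E,\ 0<p\leq2).
\end{align}
For $p\leq1$ this follows from $|a+b|^p\leq|a|^p+|b|^p$. For $p=2$, unitary invariance reduces it to the case where $f$ is a multiple of a basis vector. The bilinear Riesz--Thorin theorem \cite[Section 4.4]{BL} then gives it for $1<p<2$.

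Let $f_i(a)=a^i\mu(a)^{1/p}$ and $\omega_k=f_0\wedge\dots\wedge f_{k-1}$, with $\omega_0=1$. By Vandermonde's formula, $\|\omega_k\|_p^p=Z_{k,p}(\mu)$. If $P$ is monic of degree $k$, then $(P\mu^{1/p})\wedge\omega_k=\pm\omega_{k+1}$. So \eqref{eq:wedge} proves the first assertion.

Now let $p\geq2$ and $1/p+1/p'=1$. The $\ell^p$ distance from $f_k$ to the span of $f_0,\dots,f_{k-1}$ is $d=e_{k,p}(\mu)^{1/p}$. By the Hahn--Banach theorem there is $g\in\CC^E$ with
\[
\|g\|_{p'}=1,\qquad \sum_ag(a)f_k(a)=d,\qquad \sum_ag(a)f_i(a)=0\quad(i<k).
\]
The contraction $\iota_g$ therefore satisfies $\iota_g\omega_{k+1}=\pm d\,\omega_k$. It is the transpose of the map $\omega\mapsto g\wedge\omega$, which has norm at most one on $\ell^{p'}$ by \eqref{eq:wedge}. Hence $d\|\omega_k\|_p\leq\|\omega_{k+1}\|_p$, which is the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio} when $r\beta\geq2$]
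If $Q$ is monic of degree $l$, then $x^jQ^r$ is monic of degree $rl+j$. So Lemma \ref{lem:extremal} gives
\[
h_{rl+j,\beta}(\mu)\ \leq\ e_{rl+j,\beta}(\mu)\ \leq\ e_{l,r\beta}\big(|x|^{j\beta}\mu\big)\ \leq\ h_{l,r\beta}\big(|x|^{j\beta}\mu\big).\qedhere
\]
\end{proof}

The middle inequality is the standard power trick for $L^p$ extremal problems; see for instance \cite{BCOS}. The last inequality goes the wrong way when $r\beta<2$, and that case needs a different argument.

\begin{proof}[Proof of Theorem \ref{thm:ratio} when $r\beta<2$]
By Proposition \ref{prop:concave} and homogeneity, for $0<p\leq2$ the function $h_{k,p}$ is nondecreasing and concave in the measure.

\smallskip
\emph{Step 1: fixing points.} Monotonicity and \eqref{eq:heavy} give $h_{k+1,p}(\mu)\leq h_{k,p}(|x-s|^p\mu)$ for every $s\in\CC$. (The left side is zero unless $\mu$ has at least $k+2$ atoms.) Iterating over the roots of a monic polynomial $Q$,
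\begin{align}\label{eq:pin}
h_{k+\deg Q,\,p}(\mu)\leq h_{k,p}\big(|Q|^p\mu\big)\qquad(0<p\leq2).
\end{align}
With $p=\beta$ and $Q=x^j$, this reduces the theorem to the case $j=0$. From now on $p=r\beta$.

\smallskip
\emph{Step 2: a product inequality.} Let $\nu,\nu'$ be positive functions on a finite set $A$ with $|A|>l$, and let $\nu'\nu$ be their pointwise product. We claim that
\begin{align}\label{eq:product}
h_{k+l,p}(\nu'\nu)\leq h_{k,p}(\nu')\,h_{l,p}(\nu).
\end{align}
Let $Q$ be the random monic polynomial whose set of roots is $\X_{l,p}(\nu)$, with $Q=1$ if $l=0$. For $a\in A$,
\[
\nu(a)\,\E|Q(a)|^p=\frac1{Z_{l,p}(\nu)}\sum_{|B|=l+1,\ B\ni a}\Delta(B)^p\prod_{b\in B}\nu(b)\ \leq\ h_{l,p}(\nu).
\]
Using \eqref{eq:pin}, concavity and monotonicity in turn,
\[
h_{k+l,p}(\nu'\nu)\leq\E\,h_{k,p}\big(\nu'\nu|Q|^p\big)\leq h_{k,p}\big(\nu'\nu\,\E|Q|^p\big)\leq h_{k,p}(\nu')\,h_{l,p}(\nu).
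\]

\smallskip
\emph{Step 3: sets of $rl+1$ points.} Let $|A|=rl+1$. For $a\in A$ put
\[
d_A(a)=\prod_{b\in A\setminus\{a\}}|a-b|,\qquad \nu_A(a)=d_A(a)^{-\beta},
\]
and let $\nu_A$ vanish off $A$. We claim that
\begin{align}\label{eq:unit}
h_{l,p}(\nu_A)\geq1.
\end{align}
For $B\subset A$ we have $\Delta(A\setminus B)=\Delta(A)\Delta(B)/\prod_{b\in B}d_A(b)$. Since $\nu_A^r=d_A^{-p}$, it follows that
\[
\Delta(A\setminus B)^p\prod_{a\in A\setminus B}\nu_A(a)^{r-1}=c_A\,\Delta(B)^p\prod_{b\in B}\nu_A(b),
\]
where $c_A>0$ does not depend on $B$. Sum over $|B|=l$ and over $|B|=l+1$, and divide. This gives the equality in
\[
1=h_{l,p}(\nu_A)\,h_{(r-1)l,p}\big(\nu_A^{r-1}\big)\leq h_{l,p}(\nu_A)^r.
\]
The inequality follows from $r-2$ applications of \eqref{eq:product}. This proves \eqref{eq:unit}.

\smallskip
\emph{Step 4: decomposing $\mu$.} We may assume that $\mu$ has more than $rl$ atoms. For a set $A$ of atoms write $w(A)=\Delta(A)^\beta\prod_{a\in A}\mu(a)$. If $|A|=rl+1$ and $a\in A$, then $w(A)\nu_A(a)=\mu(a)\,w(A\setminus\{a\})$. Hence, pointwise,
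\[
\sum_{|A|=rl+1}w(A)\,\nu_A\ \leq\ Z_{rl,\beta}(\mu)\,\mu.
\]
Apply $h_{l,p}$ to both sides. By Proposition \ref{prop:concave} and \eqref{eq:unit},
\[
Z_{rl,\beta}(\mu)\,h_{l,p}(\mu)\ \geq\sum_{|A|=rl+1}w(A)\,h_{l,p}(\nu_A)\ \geq\ Z_{rl+1,\beta}(\mu).
\]
This says that $h_{rl,\beta}(\mu)\leq h_{l,r\beta}(\mu)$.
\end{proof}

\section{Proof of Proposition \ref{prop:concave}}\label{sec:concave}

We use the absence of zeros of the partition function when the masses lie in a half-plane. For $\beta=2$ this is the half-plane property of determinantal polynomials \cite[Theorem 8.1]{COSW}. For $\beta=1$ and real points it follows from Purbhoo's theorem \cite[Theorem 1.1]{Pu}. On the line, Zhang \cite{Z26} used the weaker Lorentzian property for $\beta\leq2$, and Nikeghbali \cite[Proposition 2.1]{N26} proved a half-plane property for the counts in three consecutive intervals, for all $\beta$. We give a full proof of the version that we need, by a maximum principle in which the positions of the atoms are allowed to move.

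\begin{lemma}\label{lem:zeros}
Let $0<\beta_0\leq2$, let $x_1,\dots,x_N\in\CC$ be distinct, and let $0\leq n\leq N$. Write $x_A=\{x_i:i\in A\}$. If $\Re z_i>0$ for all $i$, then
\[
\sum_{A\subset\{1,\dots,N\},\ |A|=n}\Delta(x_A)^{\beta_0}\prod_{i\in A}z_i\neq0.
\]
\end{lemma}

\begin{proof}
We may assume $N\geq2$ and $n\geq1$. Suppose that the sum vanishes for some positions and some $z_i=|z_i|e^{\ii\varphi_i}$ with $|\varphi_i|\leq\alpha<\pi/2$. We keep the phases $\varphi_i$ fixed and vary the moduli, the positions and the exponent.

Let $\mathcal T$ be the closure of the set of probability vectors on $n$-subsets that have the form $q(A)\propto\prod_{i\in A}w_i$ with $w\in(0,\infty)^N$. It is compact. It is also preserved by the tilts $q(A)\mapsto q(A)\prod_{i\in A}e^{v_i}$, $v\in\R^N$, followed by normalization. For $\beta\in[\beta_0,2]$, distinct positions $x$ and $q\in\mathcal T$, let $A$ be a random set with law proportional to $q(A)\Delta(x_A)^\beta$. Put
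\[
\eta_i=\mathbf 1_{i\in A},\qquad \zeta=\exp\Big(\ii\sum_i\varphi_i\eta_i\Big),\qquad \chi(\beta,x,q)=\E\,\zeta.
\]
By assumption, $\chi$ has a zero with $\beta=\beta_0$.

\smallskip
\emph{Step 1: the value $\beta=2$.} Let $y_i=(1,x_i,\dots,x_i^{n-1})^T$. By the Cauchy--Binet formula,
\[
\sum_A\Delta(x_A)^2\prod_{i\in A}w_ie^{\ii\varphi_i}=\det(M+\ii M'),
\]
where $M=\sum_iw_i\cos\varphi_i\,y_iy_i^*$ is positive definite and $M'=\sum_iw_i\sin\varphi_i\,y_iy_i^*$ is Hermitian. The matrix $M^{-1/2}M'M^{-1/2}$ has real eigenvalues, so
\[
|\det(M+\ii M')|\geq\det M\geq(\cos\alpha)^n\det\sum_iw_iy_iy_i^*.
\]
By continuity in $q$, we get $|\chi(2,x,q)|\geq c:=(\cos\alpha)^n$ for all $x$ and all $q\in\mathcal T$.

\smallskip
\emph{Step 2: a penalty for collisions.} Put
\[
D^2=\sum_{i<j}|x_i-x_j|^2,\qquad S(x)=1+\sum_{i<j}\log\frac{D}{|x_i-x_j|}.
\]
Every logarithm here is nonnegative. Both $\chi$ and $S$ are invariant under translations and dilations of $x$. Call $x$ \emph{normalized} if $x_1=0$ and $D=1$. In that case all $|x_i|\leq1$. For every $L$, the normalized $x$ with $S(x)\leq L$ form a compact set of distinct configurations.

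The differential of $S$ is $\sum_{i<j}G_{ij}\,d\log|x_i-x_j|$, where
\[
G_{ij}=\binom N2\frac{|x_i-x_j|^2}{D^2}-1,\qquad |G_{ij}|\leq N^2,\qquad\sum_{i<j}G_{ij}=0.
\]
For $t\in\CC$ put $u_i(t)=1/(t-x_i)$ and $\Gamma(t)=\sum_{i<j}G_{ij}u_i(t)u_j(t)$. We claim that for normalized $x$,
\begin{align}\label{eq:Gamma}
\int_\CC|\Gamma(t)|\,d^2t\leq C\,S(x),
\end{align}
where $d^2t$ is area measure and $C>0$ depends only on $N$. On $|t|\geq2$ we have $u_iu_j=t^{-2}+O(|t|^{-3})$, and the leading terms cancel in $\Gamma$. On $|t|\leq2$, the integral of $|u_iu_j|$ is at most an absolute constant times $1+\log(1/|x_i-x_j|)$. This proves \eqref{eq:Gamma}.

Let $K=C/\beta_0$ and define
\[
\Xi(\beta,x,q)=|\chi(\beta,x,q)|^2+\varepsilon_\beta S(x),\qquad\varepsilon_\beta=\varepsilon e^{K(2-\beta)}.
\]
Choose $\varepsilon>0$ so small that $\Xi<c^2$ at the assumed zero of $\chi$. By invariance and compactness, $\Xi$ attains its global minimum at a point $(\beta,x,q)$ with $x$ normalized. By Step 1, $\beta<2$ at this point, and hence
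\begin{align}\label{eq:dbeta}
\partial_\beta\Xi\geq0.
\end{align}
All quantities below are evaluated at this minimum.

\smallskip
\emph{Step 3: varying the masses.} Let $W=2\Re\big(\bar\chi(\zeta-\chi)\big)$, and let $H$ be the real symmetric matrix with entries $H_{ij}=\E[W\eta_i\eta_j]$. If the law of $A$ is tilted by $e^{sg}$ for a real function $g$, then at $s=0$,
\begin{align}\label{eq:tilt}
\chi'=\E[(\zeta-\chi)g],\qquad\chi''=\E[(\zeta-\chi)g^2]-2\chi'\,\E g,\qquad(|\chi|^2)'=\E[Wg].
\end{align}
Take $g=\sum_iv_i\eta_i$ with $v\in\R^N$, which keeps $q$ in $\mathcal T$. The first order condition says that $2\Re(\bar\chi\chi')=\sum_iv_iH_{ii}$ vanishes for all $v$. Since $\sum_j\eta_j=n$, we get
\begin{align}\label{eq:rows}
H_{ii}=0,\qquad\sum_jH_{ij}=nH_{ii}=0.
\end{align}
The second order condition then reads
\[
0\leq(|\chi|^2)''=v^THv+2|\chi'|^2.
\]
If $\chi\neq0$, then $\chi'/\chi$ is purely imaginary and linear in $v$, so it equals $\ii\,b^Tv$ for some $b\in\R^N$. If $\chi=0$, then $H=0$ and we take $b=0$. In both cases $v^THv\geq0$ whenever $b^Tv=0$.

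Given $u\in\CC^N$, choose $\sigma$ with $|\sigma|=1$ and $\Re(\sigma b^Tu)=0$, and take $v=\Re(\sigma u)$. Then $0\leq2v^THv=u^*Hu+\Re(\sigma^2u^THu)$. Hence
\begin{align}\label{eq:signature}
-u^*Hu\leq|u^THu|\qquad\text{for all }u\in\CC^N.
\end{align}

\smallskip
\emph{Step 4: varying the positions.} Fix $t\notin\{x_1,\dots,x_N\}$ and $a\in\CC$, and write $u=(u_i(t))_i$. Move each $x_i$ with velocity $au_i$. Since $u_i-u_j=(x_i-x_j)u_iu_j$, the derivative of $\log|x_i-x_j|$ is $\Re(au_iu_j)$. By \eqref{eq:tilt} and \eqref{eq:rows}, the derivative of $\Xi$ is
\[
\Re\Big[a\Big(\frac\beta2\,u^THu+\varepsilon_\beta\Gamma(t)\Big)\Big].
\]
This vanishes for every $a$, so
\begin{align}\label{eq:positions}
u^THu=-\frac{2\varepsilon_\beta}{\beta}\,\Gamma(t).
\end{align}

\smallskip
\emph{Step 5: varying $\beta$.} For $i\neq j$, the average of $\bar u_iu_j$ over the circle $|t-x_i|=\rho$ equals $\rho^{-2}$ if $\rho>|x_i-x_j|$, and equals $0$ if $\rho<|x_i-x_j|$. Therefore, as $R\to\infty$,
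\[
\int_{|t|<R}\bar u_iu_j\,d^2t=2\pi\log\frac{R}{|x_i-x_j|}+o(1).
\]
Multiply by $H_{ij}$ and sum. By \eqref{eq:rows} there are no diagonal terms, and the terms in $\log R$ cancel. Together with \eqref{eq:tilt} for $g=\log\Delta(x_A)$, this gives
\[
\partial_\beta|\chi|^2=\sum_{i<j}H_{ij}\log|x_i-x_j|=-\frac1{4\pi}\lim_{R\to\infty}\int_{|t|<R}u^*Hu\,d^2t.
\]
By \eqref{eq:signature}, \eqref{eq:positions} and \eqref{eq:Gamma}, the right side is at most $C\varepsilon_\beta S(x)/(2\pi\beta)$. Hence
\[
\partial_\beta\Xi\leq\varepsilon_\beta S(x)\Big(\frac{C}{2\pi\beta_0}-K\Big)<0,
\]
which contradicts \eqref{eq:dbeta}.
\end{proof}

\begin{remark}
Without the penalty, \eqref{eq:positions} has the form of the saddle point equations of Gross and Mende \cite{GM}, and the integral in Step 5 corresponds to the action of their saddle point surface.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:concave}]
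The passage from a half-plane property to concavity is standard in the theory of hyperbolic polynomials \cite{BGLS}; we include the argument. Fix distinct points $x_1,\dots,x_N$, with $N>k$, that contain the supports of $\mu$ and $\nu$. Regard $Z_{k,\beta}$, $Z_{k+1,\beta}$ and $h=h_{k,\beta}$ as functions of the masses $z_1,\dots,z_N$ at these points. Let $\mathbb H$ be the open upper half-plane. By Lemma \ref{lem:zeros} and homogeneity, $Z_{k,\beta}$ has no zero in $\mathbb H^N$.

Add a point at a large real number $R$, with mass $R^{-k\beta}z_0$. By the same lemma, the $(k+1)$-point partition function of the enlarged system has no zero in $\mathbb H^{N+1}$. By \eqref{eq:atom} it converges, as $R\to\infty$, to the nonzero polynomial $Z_{k+1,\beta}(z)+z_0Z_{k,\beta}(z)$. By Hurwitz's theorem the limit has no zero in $\mathbb H^{N+1}$ either. It follows that $\Im h\geq0$ on $\mathbb H^N$.

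Let $w\in(0,\infty)^N$ and $v\in\R^N$. The function $\psi(s)=h(sw+v)$ is holomorphic on $\mathbb H$ and has nonnegative imaginary part. By the Nevanlinna representation, $\Im\psi(\ii y)/y$ is nonincreasing in $y>0$. On the other hand $\psi(s)=s\,h(w+v/s)$, so
\[
\frac{\Im\psi(\ii y)}{y}=h(w)-\frac{v^T\nabla^2h(w)\,v}{2y^2}+O(y^{-3})\qquad(y\to\infty).
\]
Hence $v^T\nabla^2h(w)\,v\leq0$, and $h$ is concave on $(0,\infty)^N$.

Finally, remove the lightest atom from each set in the sum $Z_{k+1,\beta}(w)$. This shows that $h(w)$ is at most a constant times the $(k+1)$-th largest coordinate of $w$. So $h$ is continuous on $[0,\infty)^N$, and is concave there. A concave function that is homogeneous of degree one is superadditive.
\end{proof}

\end{document}
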